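# Generalised Covariances and the Dependence Order of Long Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random vectors with the same marginals need not be comparable in strength of dependence, yet sums of many independent copies of them may be. We study this for copulas with continuous, strictly positive densities on the closed unit cube and for arbitrary non-degenerate marginals, with no moment assumptions. If an explicit family of generalised covariances and joint moment ratios is strictly ordered, then all sufficiently long sums are ordered in the supermodular sense. The corresponding weak inequalities are necessary when every marginal tail is thin (for instance bounded, Gaussian or exponential) or subexponential. For these copulas, strict concordance ordering therefore turns into supermodular ordering under aggregation, although the two orders differ from dimension three onwards. If all tails are subexponential, the criterion involves at most nine numbers per pair of components. For bivariate laws with continuous marginals and an arbitrary copula, we give a sufficient condition for long sums to be globally positively dependent.

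*Keywords:* aggregation; concordance order; supermodular order; copula; heavy tails; tail correlation

## 1 Introduction

Dependence is often modelled at one scale and used at another. Daily returns add up to annual returns, and single claims add up to total losses. It is therefore natural to ask which features of a dependence structure survive summation.

Fissler and Pohle (2023) describe such features by generalised covariances, which measure co-movement around statistical functionals of $X$ and $Y$. They call $X$ and $Y$ *globally positively dependent* if
$$F_{X,Y}(a,b)-F_X(a)F_Y(b)\ge0\qquad\text{for all }a,b\in\mathbb R,\tag{1.1}$$
which is the quadrant dependence of Lehmann (1966). They show that (1.1) makes every generalised covariance non-negative. A positive classical covariance is far from implying (1.1). The central limit theorem suggests that aggregation might close this gap, but it says nothing about the sign of (1.1) away from the centre, and it needs moments.

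We ask which generalised covariances of a single summand decide whether (1.1) holds exactly, at all thresholds, for long sums. More generally, we ask when long sums of one $d$-dimensional vector are more dependent than long sums of another.

### 1.1 Contributions and plan of the paper

Section 2 introduces the relevant quantities: generalised covariances around entropic functionals, their tail versions, and joint moment ratios. We call a copula *regular* if it has a continuous, strictly positive density on the closed unit cube.

Section 3 contains the main result, Theorem 3.1. For regular copulas and arbitrary non-degenerate marginals, strict ordering of these quantities implies supermodular ordering of all long sums. If every tail is thin or subexponential, weak ordering is necessary, even for concordance ordering at a single sample size. Two consequences follow for regular copulas:

- Strict concordance ordering becomes supermodular ordering under aggregation, whatever the marginals are.
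- If all tails are subexponential, the criterion involves only bivariate margins, through the covariance, four tail limits of the quantile-mean covariance and four corner values.

Section 4 returns to (1.1). For continuous marginals, it extends the sufficient condition to arbitrary copulas, and it gives examples. All proofs are in the Appendix.

### 1.2 Related literature

The concordance and supermodular orders coincide for $d=2$ (Tchen, 1980). They differ for $d\ge4$ (Joe, 1990) and for $d=3$ (Müller and Scarsini, 2000).

The closest earlier results compare long sums in the usual stochastic order. Aubrun and Nechita (2009) give a criterion in terms of moment generating functions on the line. Mu et al. (2021) prove an analogue for Blackwell's order, and Fritz (2020) treats stochastic orders induced by cones in abelian groups. Like ours, these theorems have strict inequalities as a sufficient condition and weak inequalities as a necessary one. They concern bounded summands or log-likelihood ratios, apart from extensions by truncation, and they do not cover dependence orders.

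Mu et al. (2024) identify entropic functionals as the building blocks of monotone additive statistics. Fritz, Mu and Tamuz (2019) show that tail weights give further such statistics on heavy-tailed classes. Both kinds of functional appear in our criterion. We are not aware of an earlier large-sample criterion for the concordance or supermodular order.

Our proof uses order units and pure states, a method of Effros et al. (1980) and Handelman (1985), in the form for ideals developed by Burgdorf et al. (2012). The new work lies in finding an order unit for the supermodular order, determining the pure states for arbitrary marginals, and passing from there to long sums. The subadditive test functions in the necessity proof adapt an idea of Foss and Korshunov (2007).

## 2 Entropic and tail covariances

### 2.1 Orders, copulas and tails

Let $X,X'$ be random vectors in $\mathbb R^d$, $d\ge2$, with the same marginals. We write $X\le_{\rm c}X'$ (*concordance order*) if, with componentwise inequalities,
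$$\mathbb P(X\le x)\le\mathbb P(X'\le x)\quad\text{and}\quad\mathbb P(X>x)\le\mathbb P(X'>x)\qquad\text{for all }x.$$
A function $f$ is supermodular if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$. We write $X\le_{\rm sm}X'$ (*supermodular order*) if $\mathbb Ef(X)\le\mathbb Ef(X')$ for all bounded Borel supermodular $f$. This implies $X\le_{\rm c}X'$.

Regular copulas are dense among all copulas. They include the bivariate Frank and Plackett families, but not the Gaussian, Student, Clayton or Gumbel families. Throughout, $\lambda$ is Lebesgue measure on $[0,1]$, and
$$\ell(u)=2u-1,\qquad w(u)=u(1-u),\qquad h_0(u_1,\dots,u_d)=\sum_{i<j}\ell(u_i)\ell(u_j).$$
Adding a small multiple of $h_0$ to a regular copula density gives another one. This is the Farlie–Gumbel–Morgenstern perturbation.

For a distribution $F$ on $\mathbb R$, put $\bar F=1-F$ and $M(s)=\int e^{sx}\,\mathrm dF(x)$.

**Definition 2.1 (Tails).** Let $s^*=\sup\{s:M(s)<\infty\}$. The upper tail of $F$ is

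- *thin* if $s^*=\infty$, or if $0<s^*<\infty$ and $M(s^*)=\infty$;
- *heavy* if $s^*=0$;
- *borderline* otherwise.

It is *subexponential* if $\bar F>0$ everywhere, $\bar F(x+y)/\bar F(x)\to1$ for every $y$, and $\overline{F*F}(x)/\bar F(x)\to2$, as $x\to\infty$. The lower tail is classified by reflection.

Subexponential tails are heavy. Bounded, normal, gamma and logistic laws have thin tails. Both tails of a Student law are subexponential, as are the upper tails of Pareto and lognormal laws. The upper tail of an inverse Gaussian law is borderline.

### 2.2 Definition and properties

Let $F$ be non-degenerate, with quantile function $F^{-1}$. Let $p_-$ and $p_+$ be the masses of $F$ at its lower and upper endpoints. They are zero if there is no atom there. For $M(s)<\infty$, define the probability measure
$$\pi_s(\mathrm du)=e^{sF^{-1}(u)}\,\mathrm du/M(s)$$
on $[0,1]$, so that $\pi_0=\lambda$. Let $\pi_{-\infty}$ be uniform on $[0,p_-]$ and $\pi_\infty$ uniform on $[1-p_+,1]$. Without atoms at the endpoints, these are $\delta_0$ and $\delta_1$. Define signed measures of total mass zero by
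$$e_s=\frac{\pi_s-\lambda}{s}\quad(0<|s|<\infty),\qquad e_0=\Big(F^{-1}-\int x\,\mathrm dF\Big)\lambda,\qquad e_{\pm\infty}=\pm(\pi_{\pm\infty}-\lambda).$$

We associate $+\infty$ with the upper tail and $-\infty$ with the lower tail. Two index sets are obtained from $\{s\in\mathbb R:M(s)<\infty\}\cup\{-\infty,\infty\}$:

- for $\Theta(F)$, remove $0$ if $F$ has no finite mean;
- for $\Theta^*(F)$, remove each infinite value whose tail is subexponential.

**Definition 2.2.** Let $X$ have non-degenerate marginals $F_1,\dots,F_d$ and a regular copula with density $c$ and bivariate marginal densities $c_{ij}$. For $s\in\Theta(F_i)$, $t\in\Theta(F_j)$ and $\theta\in\prod_k\Theta^*(F_k)$, put
$$\operatorname{Cov}_{s,t}(X_i,X_j)=\int c_{ij}\,\mathrm d(e_s\otimes e_t),\qquad L_\theta(X)=\int c\,\mathrm d(\pi_{\theta_1}\otimes\dots\otimes\pi_{\theta_d}).$$
Each factor is formed from the marginal of its own coordinate.

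The covariances are weighted averages of local dependence. For finite $s\in\Theta(F)$, let $\gamma_s$ be the image of $e^{sx}w(F(x))\,\mathrm dx/M(s)$ under $F$. Put $\gamma_\infty=(1-p_+)\delta_{1-p_+}$ and $\gamma_{-\infty}=(1-p_-)\delta_{p_-}$. These are finite, non-zero positive measures on $[0,1]$. For a bivariate copula $C$, put
$$R_C(u,v)=\frac{C(u,v)-uv}{w(u)w(v)},\qquad u,v\in(0,1).$$
For continuous marginals, the numerator is the quantile function covariance of Fissler and Pohle (2023).

**Lemma 2.3.** *For a polynomial $r$, let $g_r=-(wr)'$. Then $\int g_r\,\mathrm de_s=\int r\,\mathrm d\gamma_s$ for all $s\in\Theta(F)$. Consequently, for a regular polynomial copula $C$,*
$$\operatorname{Cov}_{s,t}=\int R_C\,\mathrm d(\gamma_s\otimes\gamma_t).$$

### 2.3 Examples

**Example 2.4 (Entropic covariance).** For finite $s\ne0$, the entropic functional $s^{-1}\log\mathbb Ee^{sX}$ has the increasing identification function $(z,x)\mapsto(e^{s(x-z)}-1)/s$. The induced generalised covariance is
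$$\operatorname{Cov}_{s,t}(X,Y)=\frac1{st}\left(\frac{\mathbb Ee^{sX+tY}}{\mathbb Ee^{sX}\,\mathbb Ee^{tY}}-1\right).$$
The index $0$ corresponds to the mean, and $\operatorname{Cov}_{0,0}$ is the classical covariance. For finite $\theta$, $L_\theta(X)$ is the joint moment ratio $\mathbb Ee^{\theta\cdot X}/\prod_i\mathbb Ee^{\theta_iX_i}$.

**Example 2.5 (Tail covariances).** For continuous marginals, infinite indices give limits of the quantile-mean and quantile covariances:
$$\operatorname{Cov}_{\infty,0}=\lim_{\alpha\uparrow1}\frac{\operatorname{Cov}_{q_\alpha,\mu}}{1-\alpha},\qquad\operatorname{Cov}_{\infty,\infty}=\lim_{\alpha\uparrow1}\frac{\operatorname{QCov}_{\alpha,\alpha}}{(1-\alpha)^2}=c(1,1)-1.$$
When the last quantity is negative, it equals the upper tail correlation of Fissler and Pohle (2023). The classical coefficients of tail dependence vanish for all regular copulas.

## 3 Dependence orders under aggregation

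In this section, $X$ and $X'$ have the same non-degenerate marginals $F_1,\dots,F_d$ and regular copulas with densities $c$ and $c'$. We write $S_n$ and $S_n'$ for the sums of $n$ independent copies.

### 3.1 The main result

**Theorem 3.1.** *Consider the following pairwise and higher-order conditions.*

- **(P)** *$\operatorname{Cov}_{s,t}(X_i,X_j)<\operatorname{Cov}_{s,t}(X_i',X_j')$ for all $i<j$, $s\in\Theta(F_i)$ and $t\in\Theta(F_j)$.*
- **(H)** *$L_\theta(X)<L_\theta(X')$ for all $\theta\in\prod_i\Theta^*(F_i)$ that have at least three non-zero entries, all of the same sign.*

*(a) If (P) and (H) hold, then $S_n\le_{\rm sm}S_n'$ for all sufficiently large $n$.*

*(b) Suppose that $S_n\le_{\rm c}S'_n$ for some $n$. Then the inequality in (P) holds with $\le$ whenever neither index is an infinite value belonging to a borderline tail. The inequality in (H) holds with $\le$ whenever all infinite entries of $\theta$ belong to thin tails.*

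In part (a), the marginals may be discrete, singular or without a mean, and the inequalities need not hold uniformly. By Hoeffding's formula, the conclusion orders all generalised covariances and correlations that exist for the two sums. A single threshold for $n$ serves all functionals and all quantile levels.

Let $X^\delta$ have marginals $F_1,\dots,F_d$ and copula density $c'+\delta h_0$, and let $S_n^\delta$ be the corresponding sum.

**Corollary 3.2.** *Suppose that every marginal tail is thin or subexponential. For $d=2$, it is enough that no tail is borderline. Then the following are equivalent.*

1. *(P) and (H) hold with $\le$.*
2. *For every small $\delta>0$, $S_n\le_{\rm sm}S_n^\delta$ for all sufficiently large $n$.*
3. *For every small $\delta>0$, $S_n\le_{\rm c}S_n^\delta$ for some $n$.*

### 3.2 Concordance vs. supermodular order

We call $c'$ *strictly more concordant* than $c$ if, for some $\delta>0$, the function $c'-c-\delta h_0$ has a non-negative integral over all sets $\prod_i[0,u_i]$ and $\prod_i[u_i,1]$.

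**Corollary 3.3.** *If the regular copula density $c'$ is strictly more concordant than the regular copula density $c$, then, for any non-degenerate marginals, $S_n\le_{\rm sm}S_n'$ for all sufficiently large $n$.*

**Example 3.4.** The conclusion can fail for $n=1$. In the spirit of Joe (1990), let $d=4$, $c=1$ and $c'=1+\eta\big(\prod_i\ell(u_i)+\delta h_0\big)$, with small $\eta,\delta>0$. Both orthant integrals of $\prod_i\ell(u_i)$ equal $\prod_iw(u_i)\ge0$, so the corollary applies. With Bernoulli$(1/2)$ marginals and the supermodular function $f(x)=(x_1+\dots+x_4-2)^+$ on $\{0,1\}^4$,
$$\mathbb Ef(X')-\mathbb Ef(X)=\eta\big(-1/128+O(\delta)\big)<0.$$

### 3.3 Heavy tails

**Corollary 3.5.** *Suppose that both tails of every marginal are subexponential. For $d=2$, it is enough that they are heavy. Consider the numbers*
$$\operatorname{Cov}_{s,t}(X_i',X_j')-\operatorname{Cov}_{s,t}(X_i,X_j),\qquad i<j,\quad s,t\in\{-\infty,0,\infty\},$$
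*omitting the index $0$ for a component without a finite mean. If all are positive, then $S_n\le_{\rm sm}S_n'$ for all sufficiently large $n$. If one is negative, then $S_n\le_{\rm c}S_n'$ fails for every $n$.*

Thus at most nine numbers per pair settle the comparison, unless one of them is zero. Interactions among three or more components play no role.

## 4 Global positive dependence

### 4.1 Arbitrary copulas

Taking $d=2$ and $c=1$ in Theorem 3.1 answers the question about (1.1) for regular copulas. The sufficient condition extends to copulas with tail dependence or singular components.

**Theorem 4.1.** *Let $(X,Y)$ have continuous marginals and an arbitrary copula $C$. Suppose that there are a continuous function $r$ on $[0,1]^2$ and $\delta>0$ with $R_C\ge r+\delta$ and*
$$\int r\,\mathrm d(\gamma_s\otimes\gamma_t)\ge0\qquad\text{for all }s\in\Theta(F_X),\ t\in\Theta(F_Y).$$
*Then the sum of $n$ independent copies of $(X,Y)$ is globally positively dependent for all sufficiently large $n$.*

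### 4.2 Examples

Let $X$ and $Y$ have the same marginal and the copula $uv+\eta\,w(u)w(v)r(u)$, where $r$ is a polynomial and $\eta>0$ is small. By Lemma 2.3, $\operatorname{Cov}_{s,t}$ has the sign of $\int r\,\mathrm d\gamma_s$.

**Example 4.2 (Positive covariance is not enough).** Take $r(u)=(2u-3/2)^2-1/5$. It is positive at $0$ and $1$ and negative near $3/4$. Since $r=\ell^2-\ell+1/20$, the covariance is positive for every continuous symmetric marginal with a finite mean. For Student marginals, long sums are globally positively dependent by Corollary 3.5. For standard uniform marginals,
$$\frac{\int r\,\mathrm d\gamma_6}{\gamma_6([0,1])}=\frac{21}{20}-\frac73\left(\frac{3\sinh3}{3\cosh3-\sinh3}-1\right)\approx-0.09.$$
In this case no sum is globally positively dependent.

**Example 4.3 (Reversal of dependence).** Take $r=\ell^2-9/10$ and Cauchy marginals. Spearman's $\rho$ is negative, and so is every quantile correlation whose first level lies in $[0.03,0.97]$. But $\Theta(F)=\{-\infty,\infty\}$ and $r(0)=r(1)>0$. Hence long sums are globally positively dependent.

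## 5 Conclusion

For regular copulas with thin or subexponential marginal tails, entropic covariances, tail covariances and joint moment ratios decide the dependence order of long sums, up to cases of equality. The same criterion governs the concordance and supermodular orders, and it is sufficient for all non-degenerate marginals.

The proof gives no bound on the number of summands needed. We also leave open the cases of equality, the exact criterion for the remaining types of tails, and the comparison of two tail-dependent copulas.

# Appendix

## A Proofs and technical results

Products and powers of measures denote convolutions, and $K$ denotes a finite constant that may change. For a measure $\alpha$ on $\mathbb R$, put $\bar\alpha(x)=\alpha((x,\infty))$. For bounded measurable $g$ on $[0,1]$, let $F[g]$ be the image of $g\lambda$ under $F^{-1}$. For Lipschitz $r$ and $g_r=-(wr)'$, the measure $F[g_r]$ has mass zero and
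$$\overline{F[g_r]}(x)=(wr)(F(x)).\tag{A.1}$$
Every polynomial with integral zero equals $g_r$ for a polynomial $r$, and $\ell=g_1$.

**Proof of Lemma 2.3.** For finite $s$, apply $\int a\,\mathrm d\alpha=\int a'\bar\alpha\,\mathrm dx$ to $\alpha=F[g_r]$, with $a(x)=e^{sx}/s$ or $a(x)=x$. For $s=\pm\infty$, integrate $g_r$ over the relevant end interval, or use $g_r(1)=r(1)$ and $g_r(0)=-r(0)$. If $R_C=\sum_kr_k\otimes\tilde r_k$, then $c=1+\sum_kg_{r_k}\otimes g_{\tilde r_k}$, which gives the second assertion. ∎

### A.1 An ordered algebra

For a finite signed measure $\nu$ on $\mathbb R^d$, write $\nu\succeq0$ if $\int f\,\mathrm d\nu\ge0$ for all bounded Borel supermodular $f$. Convolution with a positive measure preserves this property.

Regard $F_i$ as a measure on the $i$th coordinate axis. Then $U=F_1\cdots F_d$ is the law with independent components. Let $U[h]$ be the image of $h(u)\,\mathrm du$ under $(F_1^{-1},\dots,F_d^{-1})$.

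Let $\mathcal A$ be the commutative algebra of formal fractions $\nu/U^n$ with $|\nu|\le KU^n$. As usual, $\nu/U^n=\nu'/U^m$ means that $\nu U^{m+N}=\nu'U^{n+N}$ for some $N$. For $x\in\mathcal A$, write $x\ge0$ if $x$ has a numerator $\nu\ge0$, and $x\succeq0$ if it has a numerator $\nu\succeq0$. Every $x\in\mathcal A$ satisfies $-K\le x\le K$.

The fractions $\alpha/F_i^n$ with $|\alpha|\le KF_i^n$ form a subalgebra $\mathcal A_i$. Let $\mathcal J_i$ consist of those with $\alpha(\mathbb R)=0$, and let $\mathcal J_i^+$ consist of those for which, in addition, $\bar\alpha\ge0$. Put
$$[g]_i=F_i[g]/F_i,\qquad[h]=U[h]/U,\qquad y_i=[\ell]_i\in\mathcal J_i^+,\qquad\omega=[h_0]=\sum_{i<j}y_iy_j,$$
$$\mathcal I=\{x\in\mathcal A:-K\omega\preceq x\preceq K\omega\text{ for some }K\}.$$
Finally, let $\mathcal H$ be the space of continuous functions on $[0,1]^d$ whose one-dimensional marginals vanish, with the supremum norm.

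**Lemma A.1.**

*(i) For $x\in\mathcal J_i$, there is a $K$ with $Ky_i\pm x\in\mathcal J_i^+$.*

*(ii) Let $i\ne j$. If $x\in\mathcal J_i^+$ and $x'\in\mathcal J_j^+$, then $xx'\succeq0$. Moreover, $\mathcal I$ is an ideal containing $\mathcal J_i\mathcal J_j$, and $\omega\succeq0$, whereas $-\omega\not\succeq0$.*

*(iii) There is a constant $K_d$ with $K_d\|h\|U[h_0]\pm U[h]\succeq0$ for all $h\in\mathcal H$. The products $\prod_{i\in A}g_i(u_i)$, with $|A|\ge2$ and polynomials $g_i$ of integral zero, span a dense subspace of $\mathcal H$.*

*Proof.* (i) Write $F=F_i$ and $x=\alpha/F^n$. Let $Z_1,\dots,Z_n$ be independent with law $F$, and put $H=\mathbf 1\{Z_1+\dots+Z_n>z\}$. The inequality of Efron and Stein (1981) bounds $\operatorname{Var}H$ by the sum of the $n$ expected conditional variances given all but one variable. Hence
$$\overline{F[\ell]F^{n-1}}(z)=\mathbb E\operatorname{Var}(H\mid Z_2,\dots,Z_n)\ge\operatorname{Var}(H)/n.$$
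Since $\alpha$ has mass zero, $|\bar\alpha(z)|\le K\min(\mathbb EH,1-\mathbb EH)\le2K\operatorname{Var}H$. This proves (i).

(ii) By quantile coupling, a measure of mass zero with $\bar\alpha\ge0$ is a non-negative mixture of differences $\delta_z-\delta_{z'}$ with $z\ge z'$. The convolution of two such differences on different axes is $\succeq0$ by the definition of supermodularity. Hence $xx'\succeq0$, and so $\omega\succeq0$. For general $x\in\mathcal J_i$ and $x'\in\mathcal J_j$, part (i) gives
$$2(K^2y_iy_j\pm xx')=(Ky_i+x)(Ky_j\pm x')+(Ky_i-x)(Ky_j\mp x')\succeq0,$$
so $xx'\in\mathcal I$. If $0\le a\le1$ and $\pm x\preceq K\omega$, then $\pm ax\preceq Ka\omega\preceq K\omega$. Thus $\mathcal I$ is an ideal. Finally, $U[h_0]U^N$ gives the quadrant $\{x_1>z_1,x_2>z_2\}$ the mass $\prod_{i=1}^2\overline{F_i[\ell]F_i^N}(z_i)$, which is positive for suitable $z_1,z_2$. Therefore $-\omega\not\succeq0$.

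(iii) Let $E_i$ denote integration over $u_i$. Then $h=\sum_{|A|\ge2}h_A$, where
$$h_A=\prod_{i\in A}(1-E_i)\prod_{k\notin A}E_k\,h,\qquad\|h_A\|\le2^d\|h\|.$$
Applying this projection to polynomial approximations of $h$ proves the density claim.

Choose distinct $i,j\in A$ and fix the other coordinates. The integral of $h_A$ over $[u_i,1]\times[u_j,1]$ is at most $4\|h_A\|w(u_i)w(u_j)$ in absolute value. Hence $4\|h_A\|\ell(u_i)\ell(u_j)\pm h_A$ has zero marginals and non-negative upper quadrant integrals. Integration by parts shows that its integral against a smooth supermodular function is non-negative. The same follows for bounded Borel supermodular functions by clamping the arguments to $[\varepsilon,1-\varepsilon]$ and mollifying. Composition with quantile functions preserves supermodularity. It remains to integrate over the other coordinates and sum over $A$. ∎

A *state* is a linear functional $\varphi$ on $\mathcal I$ with $\varphi(\omega)=1$ and $\varphi(x)\ge0$ for $x\succeq0$. The states form a convex set that is compact under pointwise convergence. Its extreme points are the *pure* states. The next lemma is the standard pure state argument; see Burgdorf et al. (2012).

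**Lemma A.2.**

*(i) If $x\in\mathcal I$ and $\varphi(x)>0$ for all pure states, then $x\succeq\delta\omega$ for some $\delta>0$.*

*(ii) If $\varphi$ is pure, then $\chi(a)=\varphi(a\omega)$ is linear and multiplicative on $\mathcal A$, with $\chi(1)=1$ and $\chi(a)\ge0$ for $a\ge0$. Moreover,*
$$\varphi(ax)=\chi(a)\varphi(x),\qquad a\in\mathcal A,\ x\in\mathcal I.\tag{A.2}$$

*Proof.* (i) By Lemma A.1(ii), $p(z)=\inf\{t:z\preceq t\omega\}$ is a finite sublinear functional on $\mathcal I$ with $p(\pm\omega)=\pm1$. The Hahn–Banach theorem gives a linear $\varphi\le p$ with $\varphi(-x)=p(-x)$, and this $\varphi$ is a state. The minimum of the evaluation at $x$ over all states is attained at a pure state, so it is positive. Thus $p(-x)<0$.

(ii) For $0\le a\le1$, both terms in $\varphi=\varphi(a\,\cdot)+\varphi((1-a)\,\cdot)$ are positive functionals on $\mathcal I$. A positive functional that vanishes at $\omega$ is zero. Extremality therefore gives $\varphi(a\,\cdot)=\chi(a)\varphi$. Linearity yields (A.2), and the other claims follow. ∎

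### A.2 A single coordinate

In this subsection we drop the index $i$. Let $\mathcal P$ be the set of compactly supported probability measures $\nu$ with $\nu\le KF$ for some $K$. Write $\min\nu$ and $\max\nu$ for the endpoints of the support.

**Lemma A.3.** *Suppose that $\Psi:\mathcal P\to\mathbb R$ satisfies, for every $n$,*
$$\sum_{k=1}^n\min\nu_k\ge\sum_{k=1}^n\max\nu_k'\quad\Longrightarrow\quad\sum_{k=1}^n\Psi(\nu_k)\ge\sum_{k=1}^n\Psi(\nu_k').$$
*Then there are $a\in\mathbb R$ and $s\ge0$ with $a+s\min\nu\le\Psi(\nu)\le a+s\max\nu$ for all $\nu\in\mathcal P$.*

*Proof.* Consider the convex hull of the points $(\min\nu-\max\nu',\Psi(\nu)-\Psi(\nu'))$. It misses the open quadrant $\{z_1>0,z_2<0\}$, since otherwise a combination with rational weights would contradict the assumption. Separation gives $b_1,b_2\ge0$, not both zero, with $b_2z_2\ge b_1z_1$ on the hull. As $F$ is non-degenerate, some point has $z_1>0$, so $b_2>0$. With $s=b_1/b_2$,
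$$\Psi(\nu)-s\min\nu\ge\Psi(\nu')-s\max\nu'\qquad\text{for all }\nu,\nu'.$$
Choose $a$ between the supremum of the right side and the infimum of the left side. ∎

**Lemma A.4.** *Let $\chi$ be as in Lemma A.2. Suppose that $\chi\ge0$ on $\mathcal J^+$ and that $\chi$ does not vanish on $\mathcal J$. Then the upper tail of $F$ is not subexponential, and $\chi([g])=\int g\,\mathrm d\pi$ for continuous $g$, where*
$$\pi=(1-b)\pi_s+b\pi_\infty\ne\lambda$$
*for some $b\in[0,1]$ and some finite $s\ge0$ with $M(s)<\infty$. The reflected statement holds if $\chi\le0$ on $\mathcal J^+$.*

*Proof.* Abbreviate $\chi(\alpha/F)$ to $\chi(\alpha)$, and let $x_+$ be the upper endpoint of $F$. By assumption, $\nu\mapsto\chi(\nu/F^n)$ is increasing in the usual stochastic order on probability measures $\nu\le KF^n$.

*Case 1: $\chi(\nu_0)=0$ for some $\nu_0\in\mathcal P$.* Let $\nu\in\mathcal P$ with $\max\nu<x_+$, and choose $\nu'\in\mathcal P$ with $\min\nu'>\max\nu$. For large $n$, the law $\nu^{n+1}$ is stochastically smaller than $\nu_0(\nu')^n$. Hence $\chi(\nu)=0$.

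Conditioning $F$ on $(-\infty,z]$ gives a stochastically smaller law than conditioning it on $[z',z]$. Therefore $\chi(F|_{(-\infty,z]})=0$ for all $z<x_+$. If $p_+=0$, the density of $F[g]$ with respect to $F$ on $(z,\infty)$ tends uniformly to $g(1)$ as $z\uparrow x_+$. Thus $\chi([g])=g(1)$. If $p_+>0$, monotonicity gives
$$\chi(F|_{(z,x_+)})\le F((z,x_+))\,\chi(\delta_{x_+})\to0,$$
so only the atom contributes. In both situations $\pi=\pi_\infty$, and we put $b=1$, $s=0$.

*Case 2: $\chi>0$ on $\mathcal P$.* Lemma A.3 applies to $\Psi=\log\chi$. Splitting a measure into pieces with short supports gives
$$\chi(\alpha)=\int e^{a+sx}\,\mathrm d\alpha(x)\qquad\text{for compactly supported }\alpha\text{ with }|\alpha|\le KF.$$
Since $\chi(F)=1$, it follows that $1-b:=e^aM(s)\le1$. Monotonicity gives $\chi(F|_{(-\infty,-m)})\le F((-\infty,-m))\to0$. Hence $\chi(F|_{(m,\infty)})\downarrow b$ as $m\to\infty$. If $b>0$, then $x_+=\infty$ and $\pi_\infty=\delta_1$. Splitting $F[g]$ at $\pm m$ and letting $m\to\infty$ gives the stated formula.

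In both cases, Lemma A.1(i) gives $\int\ell\,\mathrm d\pi=\chi(y)>0$. Hence $\pi\ne\lambda$.

Now suppose that the upper tail is subexponential. Then $s=0$. Put $\nu_m=F|_{(m,\infty)}$, so that $\chi(\nu_m)\ge b$. For $m>0$ and $z>2m$,
$$\overline{\nu_m^2}(z)=\overline{F^2}(z)-2\int_{(-\infty,m]}\bar F(z-x)\,\mathrm dF(x).$$
Dominated convergence gives $\overline{\nu_m^2}(z)/\overline{F^2}(z)\to\bar F(m)$ as $z\to\infty$. Given $\eta>0$, we can therefore choose $m$ such that $\overline{\nu_m^2}\le\eta\overline{F^2}$ on some half-line $[z_0,\infty)$. After enlarging $m$, this holds on all of $\mathbb R$.

Let $\tau$ be the measure with $\bar\tau=\min\{\eta\overline{F^2},\bar F(m)^2\}$. Then $0\le\tau\le\eta F^2$ and $(\tau-\nu_m^2)/F^2\in\mathcal J^+$. Consequently,
$$b^2\le\chi(\nu_m^2/F^2)\le\chi(\tau/F^2)\le\eta.$$
Thus $b=0$ and $\pi=\lambda$, a contradiction. ∎

Let $\Gamma(F)$ be the family containing $\gamma_0$ if $F$ has a finite mean, $\gamma_\infty=\delta_1$ if $F$ is unbounded above, and $\gamma_{-\infty}=\delta_0$ if $F$ is unbounded below. Its members are mutually singular.

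**Lemma A.5.** *Let $D$ be linear on $\mathcal J$ and non-negative on $\mathcal J^+$, with $D(xx')=0$ for $x,x'\in\mathcal J$. Then $D([g_r])=\int r\,\mathrm d\gamma$ for Lipschitz $r$, where $\gamma$ is a non-negative combination of the members of $\Gamma(F)$.*

*Proof.* Put $\Psi(\nu)=D(\nu/F-1)$. Since $D$ vanishes on products,
$$D(\nu_1\cdots\nu_n/F^n-1)=\sum_k\Psi(\nu_k).$$
So Lemma A.3 applies. As $\Psi$ is affine, splitting into short pieces gives $\Psi(\nu)=a+s\int x\,\mathrm d\nu$. Hence $D(\alpha/F)=s\int\bar\alpha\,\mathrm dx$ for compactly supported $\alpha$ of mass zero with $|\alpha|\le KF$.

By (A.1), $r\mapsto D([g_r])$ is a positive linear functional on the Lipschitz functions. It is therefore represented by a finite measure $\gamma$ on $[0,1]$. Suppose that $r$ vanishes near each endpoint of $[0,1]$ that corresponds to an unbounded tail. Then $F[g_r]$ has compact support, and
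$$\int r\,\mathrm d\gamma=s\int(wr)(F(x))\,\mathrm dx.$$
This determines $\gamma$ apart from atoms at those endpoints. If $s>0$, finiteness of $\gamma$ gives $\int w(F(x))\,\mathrm dx<\infty$, which means that $F$ has a finite mean. ∎

### A.3 Proof of Theorem 3.1(a)

Put $h=c'-c\in\mathcal H$, and let $h_{ij}$ be its bivariate marginals. We first show that $\varphi([h])>0$ for every pure state $\varphi$.

Let $\chi$ be as in Lemma A.2, and call coordinate $i$ *active* if $\chi$ does not vanish on $\mathcal J_i$. Evaluating $\varphi(x\omega)$ in two ways gives
$$\chi(x)=\chi(\omega)\varphi(x),\qquad x\in\mathcal I.\tag{A.3}$$

**Step 1: pure states with $\chi(\omega)\ne0$.** At least two of the numbers $\chi(y_j)$ are non-zero. Given an active $i$, choose such a $j\ne i$. The functional
$$x\mapsto\varphi(xy_j)=\chi(x)\chi(y_j)/\chi(\omega)$$
is non-negative on $\mathcal J_i^+$. Hence $\chi$ has a constant sign $\sigma_i\in\{-1,1\}$ on $\mathcal J_i^+$, and $\sigma_i\chi(y_i)>0$ by Lemma A.1(i).

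By Lemma A.4, $\chi([g]_i)=\int g\,\mathrm d\pi^{(i)}$. Here $\pi^{(i)}\neq\lambda$ is a convex combination of at most two measures $\pi_s$ with $s\in\Theta^*(F_i)$ and $\sigma_is\ge0$. For inactive $i$, the same formula holds with $\pi^{(i)}=\lambda$. Multiplicativity and polynomial approximation give
$$\chi([h])=\int h\,\mathrm d(\pi^{(1)}\otimes\dots\otimes\pi^{(d)}).$$
This is a convex combination of differences $\Delta_\theta=L_\theta(X')-L_\theta(X)$. Some term with positive weight has a non-zero entry at every active coordinate.

If $\theta$ has at most one non-zero entry, then $\Delta_\theta=0$. If it has exactly two, then $\Delta_\theta$ is non-zero and has the sign of their product, by (P). For distinct active $i,j$, the inequality $\varphi(y_iy_j)\ge0$ gives $\sigma_i\sigma_j\chi(\omega)>0$. There are two possibilities.

- If exactly two coordinates are active, then $\chi([h])$ is non-zero and has the sign of $\chi(\omega)$.
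- If at least three are active, all products $\sigma_i\sigma_j$ are equal. This forces all $\sigma_i$ to agree and $\chi(\omega)>0$. Then (P) and (H) give $\chi([h])>0$.

In both cases, (A.3) yields $\varphi([h])>0$.

**Step 2: pure states with $\chi(\omega)=0$.** By (A.3), $\chi$ vanishes on $\mathcal I$, so at most one coordinate is active. A product $\prod_{i\in A}x_i$ with $x_i\in\mathcal J_i$ and $|A|\ge3$ contains an inactive factor. Taking this factor out by (A.2) shows that $\varphi$ vanishes on the product.

It remains to study the bilinear forms $\beta(x,x')=\varphi(xx')$ on $\mathcal J_i\times\mathcal J_j$. They are non-negative on $\mathcal J_i^+\times\mathcal J_j^+$, and these cones span the two spaces. Fix $i<j$ with $\beta\ne0$.

- If $i$ is inactive, Lemma A.5 applies to $\beta(\cdot,x')$ for each $x'\in\mathcal J_j^+$, by (A.2). Put $\Gamma_i=\Gamma(F_i)$.
- If $i$ is active, (A.2) gives $\chi(z)\beta(x,x')=\chi(x)\beta(z,x')$ for $x,z\in\mathcal J_i$. So every $\beta(\cdot,x')$ is a multiple of $\chi|_{\mathcal J_i}$. Some $x'\in\mathcal J_j^+$ gives a non-zero multiple, so $\chi$ has a constant sign $\sigma$ on $\mathcal J_i^+$. By Lemmas A.4 and 2.3, $\sigma\chi([g_r]_i)=\int r\,\mathrm d\gamma$ for polynomials $r$. Here $\gamma$ is a non-zero, non-negative combination of at most two $\gamma_s$ with $s\in\Theta(F_i)$. Put $\Gamma_i=\{\gamma\}$.

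Define $\Gamma_j$ in the same way. On polynomials, the form $(r,\tilde r)\mapsto\beta([g_r]_i,[g_{\tilde r}]_j)$ has its left sections in the span of $\Gamma_i$ and its right sections in the span of $\Gamma_j$. It is therefore represented by a measure
$$\sum_{\gamma\in\Gamma_i,\ \tilde\gamma\in\Gamma_j}b_{\gamma\tilde\gamma}\,\gamma\otimes\tilde\gamma.$$
The form is non-negative for $r,\tilde r\ge0$, so this measure is non-negative. The product measures in the sum are mutually singular, so all coefficients are non-negative.

Lemmas 2.3 and A.1(iii) now give a finite sum
$$\varphi([k])=\sum_{i<j}\sum_{s,t}b^{ij}_{st}\int k_{ij}\,\mathrm d(e_s\otimes e_t)\qquad\text{for all }k\in\mathcal H,$$
with $b^{ij}_{st}\ge0$. Not all coefficients vanish, because $\varphi([h_0])=1$. Hence (P) gives $\varphi([h])>0$.

**Step 3: passing to long sums.** Let $P$ and $Q$ be the laws of $X$ and $X'$, and put $\mu=Q-P=U[h]$ and $\Omega=U[h_0]$. By Lemmas A.2(i) and A.1(iii), there are $N$, $\delta>0$ and $K$ with
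$$\mu U^N\succeq\delta\,\Omega U^N,\qquad\mu\succeq-K\Omega,\qquad\Omega\succeq0.$$
By regularity, there are $\varepsilon\in(0,1)$ and $L<\infty$ such that, for all $\tau\in[0,1]$,
$$B_\tau:=(1-\tau)P+\tau Q=\varepsilon U+(1-\varepsilon)A_\tau,\qquad0\le A_\tau\le LU.$$
With $b_{n,k}=\binom nk\varepsilon^k(1-\varepsilon)^{n-k}$, we have $\mu B_\tau^n=\sum_kb_{n,k}\,\mu U^kA_\tau^{n-k}$. The terms with $k>N$ are $\succeq0$. For $k<N$, use $\mu\succeq-K\Omega$ and $A_\tau^{N-k}\le L^{N-k}U^{N-k}$. For $n\ge N$ this gives
$$\mu B_\tau^n\succeq\Big(\delta b_{n,N}-K\sum_{k<N}L^{N-k}b_{n,k}\Big)\,\Omega U^NA_\tau^{n-N}.$$
The bracket does not depend on $\tau$. It is positive for large $n$, since $b_{n,k}/b_{n,N}\to0$ for $k<N$. For such $n$,
$$Q^{n+1}-P^{n+1}=(n+1)\int_0^1\mu B_\tau^n\,\mathrm d\tau\succeq0.\qquad∎$$

### A.4 Proof of Theorem 3.1(b) and the corollaries

**Proof of Theorem 3.1(b).** Fix $n$ with $S_n\le_{\rm c}S_n'$. For a marginal $F$, put $T(u)=\sum_{k=1}^nF^{-1}(u_k)$. Let $\mathcal C(F)$ be the weak closure of the set of measures $a(T)\lambda^{\otimes n}$ on $[0,1]^n$, with $a$ bounded and increasing. It is a convex cone containing $\pm\lambda^{\otimes n}$.

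Concordance orders the expectations of products of two bounded increasing functions of different coordinates. The densities are continuous, so we may take weak limits in one factor at a time. This gives
$$\int\big((c'_{ij})^{\otimes n}-c_{ij}^{\otimes n}\big)\,\mathrm d(E\otimes E')\ge0,\qquad E\in\mathcal C(F_i),\ E'\in\mathcal C(F_j).\tag{A.4}$$
We now assign a measure $E_s\in\mathcal C(F)$ to each index $s$ covered by the theorem.

*Product type.* For finite $s\ne0$, truncating $e^{sT}$ shows that $E_s=\operatorname{sgn}(s)\pi_s^{\otimes n}\in\mathcal C(F)$. If the upper tail is thin, then $\pi_s\to\pi_\infty$ weakly as $s\uparrow s^*$. So the same definition works for infinite indices with thin tails.

*Sum type.* For a measure $\nu$ on $[0,1]$, let $\nu^{(k)}$ be the product measure with $\nu$ in position $k$ and $\lambda$ elsewhere. For $s=0$, and for infinite indices with heavy tails, put $E_s=\sum_ke_s^{(k)}$. Truncating $T$ shows that $E_0\in\mathcal C(F)$.

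Suppose that the upper tail is heavy, and fix $b>0$. For each $\varepsilon>0$, choose $m$ such that $a(x)=\exp(\varepsilon\min(x^+,m))$ satisfies $\int a\,\mathrm dF=1+b$. As $\varepsilon\to0$, the measures $a(F^{-1})\lambda$ converge weakly to $\lambda+b\delta_1$. For each $k$,
$$a(x_k)\prod_{l\ne k}e^{-\varepsilon|x_l|}\le a(x_1+\dots+x_n)\le\prod_la(x_l).$$
Let $G_b$ be a weak limit point of $a(T)\lambda^{\otimes n}$. The measures $\lambda^{\otimes n},\delta_1^{(1)},\dots,\delta_1^{(n)}$ are mutually singular, so these bounds give
$$\lambda^{\otimes n}+b\sum_k\delta_1^{(k)}\le G_b\le(\lambda+b\delta_1)^{\otimes n}.$$
The two bounds differ by $O(b^2)$ in total variation. Hence $b^{-1}(G_b-(1+nb)\lambda^{\otimes n})\to E_\infty$ as $b\to0$, and $E_\infty\in\mathcal C(F)$. Lower tails follow by reflection.

If $s$ and $t$ are both of product type, then
$$\int c_{ij}^{\otimes n}\,\mathrm d(E_s\otimes E_t)=\sigma\big(1+\sigma\kappa\operatorname{Cov}_{s,t}(X_i,X_j)\big)^n.$$
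Here $\sigma=\operatorname{sgn}(st)$, the constant $\kappa>0$ depends only on $s$ and $t$, and the base is positive. Otherwise the integral is a fixed positive multiple of $\operatorname{Cov}_{s,t}(X_i,X_j)$, because $c_{ij}$ has uniform marginals. In every case it is strictly increasing in the covariance. So (A.4) proves the claim about (P).

Concordance also orders the expectations of products of $d$ non-negative bounded functions that are all increasing or all decreasing. The same limits give $L_\theta(X)^n\le L_\theta(X')^n$ for the stated $\theta$. ∎

**Proof of Corollary 3.2.** By Lemma 2.3, $\int\ell\,\mathrm de_s=\gamma_s([0,1])>0$. In particular, $\int\ell\,\mathrm d\pi_s$ has the sign of $s$. Adding $\delta h_0$ therefore strictly increases all quantities in (P) and (H). So Theorem 3.1(a) gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. For $3\Rightarrow1$, apply Theorem 3.1(b) and let $\delta\to0$. Condition (H) is empty for $d=2$. ∎

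**Proof of Corollary 3.3.** Put $k=c'-c-\delta h_0$. Its integral is non-negative against products of non-negative bounded functions that are all increasing or all decreasing. The integrals of its bivariate marginals are non-negative against products of any two bounded increasing functions. The measures $\pi_s$ and $e_s$ are weak limits of measures with such densities. So $k$ contributes a non-negative amount to each difference in (P) and (H), and $\delta h_0$ contributes a positive amount. Apply Theorem 3.1(a). ∎

**Proof of Corollary 3.5.** Heavy tails give $\Theta(F_i)\subseteq\{-\infty,0,\infty\}$. Condition (H) is empty, because either $d=2$ or $\Theta^*(F_i)=\{0\}$ for all $i$. Apply Theorem 3.1. ∎

### A.5 Proof of Theorem 4.1

**Lemma A.6.** *Let $C$ be a bivariate copula. Let $f$ be continuous on $[0,1]^2$ and positive at the four corners, with $f\le R_C$. For each $\delta>0$, there is a regular polynomial copula $C^\circ$ with $f-\delta\le R_{C^\circ}\le R_C$.*

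*Proof.* Fix a small $\eta>0$.

*Step 1: continuity at the boundary.* Choose a polynomial $p$ and $u_0\in(0,1)$ with
$$f(u,v)-\eta\le p(v)/(1-u)\le f(u,v)\qquad\text{for }u\le u_0.$$
Put $H(v)=\max_{0\le z\le v}\{z+w(z)p(z)\}$ and $J(u,v)=uH(v)$. Since $C$ is increasing in $v$, we have $J\le C$ for $u\le u_0$. Thus $H$ is an increasing, Lipschitz, piecewise polynomial function with $H(0)=0$ and $H(1)=1$. On $[0,u_0]\times[0,1]$, the function $R_J$ is continuous and lies between $f-\eta$ and $R_C$.

Let $\zeta(u)=\min\{1,(1+\varepsilon\log(u/u_0))^+\}$ and $\tilde C=(1-\zeta)J+\zeta C$. This function has the boundary values of a copula, and
$$\partial_u\tilde C=(1-\zeta-u\zeta')H(v)+\zeta\,\partial_uC+\zeta'C,\qquad0\le u\zeta'\le\varepsilon.$$
Hence $(\tilde C+\varepsilon'uv)/(1+\varepsilon')$ is a copula for $\varepsilon'=\varepsilon\operatorname{Lip}(H)$. For small $\varepsilon$, its function $R$ lies between $f-2\eta$ and $R_C+\eta$. It extends continuously to the closed edge $u=0$, and to every boundary point to which $R_C$ extends continuously.

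Transposition and passage to the survival copula permute the edges and transport $R$ accordingly. Repeating the construction at the other three edges gives a copula $C_1$ such that $R_{C_1}$ is continuous on $[0,1]^2$ and $f-8\eta\le R_{C_1}\le R_C+4\eta$.

*Step 2: smoothing.* Let $q_{m,k}(u)=\binom mku^k(1-u)^{m-k}$. The Bernstein polynomial
$$\mathcal B_mC_1(u,v)=\sum_{k,l}C_1(k/m,l/m)\,q_{m,k}(u)q_{m,l}(v)$$
is a copula (Sancetta and Satchell, 2004). The identity $w(k/m)q_{m,k}=(1-1/m)\,w\,q_{m-2,k-1}$ shows that $R_{\mathcal B_mC_1}\to R_{C_1}$ uniformly. Mixing in a small amount of the independence copula gives a regular polynomial copula $C_2$ with
$$f-9\eta\le R_{C_2}\le R_C+5\eta.$$

*Step 3: restoring the upper bound.* Let $W(u,v)=(u+v-1)^+$ and $V=\mathcal B_mW$. We claim that $R_V\le R_C-\kappa$ for some $m$ and $\kappa>0$ that do not depend on $\eta$. Choose $a\in(0,1/4)$ such that $R_C\ge a$ on the four corner squares of side $2a$.

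- On these squares, $R_V\le0$, because $W\le uv$.
- If $u\le a$ and $2a\le v\le1-2a$, then $C(u,v)\ge C(u,2a)\ge2au$. For independent $\xi\sim\operatorname{Bin}(m-1,u)$ and $\xi'\sim\operatorname{Bin}(m,v)$, the bound $W(u,v)\le u\mathbf 1\{u+v>1\}$ gives $V(u,v)\le u\,\mathbb P(1+\xi+\xi'>m)$. By Chebyshev's inequality, this is at most $au$ for large $m$, uniformly on the strip. Hence $R_C-R_V\ge a$ there. The other three strips follow by the symmetries used in Step 1.
- On $[a,1-a]^2$, the difference $C-W$ is the smaller of the lower and upper quadrant probabilities under $C$, so it is at least $a^2$. Moreover, $V\to W$ uniformly.

These regions cover the square, which proves the claim. Put $t=5\eta/\kappa$ and $C^\circ=(1-t)C_2+tV$. For small $\eta$, this is a regular polynomial copula with $R_{C^\circ}\le R_C$. Since $f$ and $R_V$ are bounded, $R_{C^\circ}\ge f-\delta$ for small $\eta$. ∎

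**Proof of Theorem 4.1.** The marginals are continuous, so the conditions with $s,t\in\{-\infty,\infty\}$ say that $r\ge0$ at the four corners. Lemma A.6 with $f=r+\delta$ gives a regular polynomial copula $C^\circ\le C$ with $R_{C^\circ}\ge r+\delta/2$. By Lemma 2.3, all covariances $\operatorname{Cov}_{s,t}$ under $C^\circ$ are positive. Theorem 3.1(a), applied to the independence copula and $C^\circ$, shows that long sums under $C^\circ$ are globally positively dependent. The concordance order is preserved under independent sums, so the same holds under $C$. ∎
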